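\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\proofname}{\normalfont\bfseries Proof}

\title{Optimal simulated annealing around the penalized least squares estimator: limit law, speed limit and comparison with Metropolis--Hastings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract.}
We determine how fast Metropolis-type algorithms with rotation-invariant proposals can approach a nondegenerate Basis Pursuit De-noising (lasso) solution with $k\ge3$ zero and $s\ge5$ nonzero coordinates. Simulated annealing with temperature and step size of order $1/n$ reaches accuracy $\eps$ in $O(1/\eps)$ steps. No rule for choosing the proposal and the temperature does better, even if it is adaptive and knows the solution. The best fixed temperature needs $\eps^{-1}(\log\frac1\eps)^{\frac{s-4}{s-2}+o(1)}$ steps, and the best search without uphill moves needs of order $\eps^{-k/2}$ steps. We also find the limit law of the annealing chain. It differs from the limit of the Gibbs measures, and it exists exactly when the cooling constant exceeds an explicit threshold.

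\medskip
\noindent{\bf Keywords.} Lasso. Simulated annealing. Adaptive Metropolis--Hastings. Cooling schedule. Lower bounds.

\section{Penalized least squares estimate and random search}

Given a matrix $\mathbf A$ with $p$ columns, data $\mathbf y$ and $t>0$, a penalized least squares estimate (PLSE) is a minimizer $x^*$ of
\[
F(x)=\|x\|_1+f(x),\qquad f(x)=\frac{|\mathbf Ax-\mathbf y|^2}{2t},
\]
where $|\cdot|$ is the Euclidean norm. We allow more generally any convex $f\ge0$ of class $C^3$ with bounded Hessian, such as the logistic loss. Let $I_0$ be the set of zero coordinates of $x^*$, let $S$ be its support, and put $k=|I_0|\ge1$, $s=|S|\ge1$ and $\xi=-\nabla f(x^*)$. Throughout we make the usual nondegeneracy assumption:
\begin{equation}\label{H}
|\xi_i|<1\ \text{ for } i\in I_0,\qquad H=[\partial_{ij}f(x^*)]_{i,j\in S}\ \text{ is invertible}.
\end{equation}
Write $x-x^*=(u,v)\in\R^{I_0}\times\R^S$, and set
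\[
g(u)=\sum_{i\in I_0}g_i(u_i),\qquad g_i(u_i)=|u_i|-\xi_iu_i,\qquad \nu(dz)\propto e^{-g(z)}dz .
\]
For least squares, Dermoune, Ounaissi and Rahmania \cite[Proposition 2.5]{DOR} proved that, under the Gibbs measure proportional to $e^{-F/T}$,
\begin{equation}\label{gibbs}
(u/T,\ v/\sqrt T)\Longrightarrow \nu\otimes N(0,H^{-1})\qquad\text{as }T\to0 .
\end{equation}
They used this limit in one-dimensional experiments to select a proposal and a temperature, and to compare Metropolis--Hastings with simulated annealing. Since \eqref{gibbs} describes equilibrium, it leaves three questions open. How does the annealing chain itself oscillate? What can the best tuning achieve? Is cooling better than the best fixed temperature?

We study these questions in the following class. An \emph{isotropic search} is a process $(X_n)$ adapted to a filtration $(\mathcal G_n)$ and built as follows. At time $n$ it chooses any $\mathcal G_n$-measurable radius $\rho_n>0$. Given $\mathcal G_n$, it draws $Z_n$ uniformly on the sphere of radius $\rho_n$ and, independently, a threshold $\theta_n\in[0,\infty]$. Then
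\[
X_{n+1}=X_n+Z_n\one\{F(X_n+Z_n)-F(X_n)\le\theta_n\}.
\]
The radius may be randomized, so every rotation-invariant proposal is included, in particular the Gaussian and the multivariate Cauchy. The radius and the law of the threshold may depend on the whole past and on $x^*$. The Metropolis rule at temperature $T_n$ is the case where $\theta_n$ is conditionally exponential with mean $T_n$.

Fix $R>0$, and let
\[
\tau_\eps=\inf\{n:F(X_n)\le F(x^*)+\eps\},\qquad L=\log(1/\eps).
\]
The \emph{cost} of a class of searches is the least $n$ for which some member of the class, allowed to depend on $F$ and $\eps$, satisfies $\Pb(\tau_\eps\le n)\ge1/2$ from every starting point within distance $R$ of $x^*$. For $k\ge3$ and $s\ge5$ we obtain the following orders as $\eps\to0$.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|}\hline
Class & Cost & Order\\ \hline
All isotropic searches & $N_{\rm all}$ & $\eps^{-1}$\\
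Annealing, deterministic schedule, Gaussian proposal & $N_{\rm SA}$ & $\eps^{-1}$\\
Any constant temperature $T\in[0,\infty]$, adaptive proposal & $N_{\rm MH}$ & $\eps^{-1}L^{\frac{s-4}{s-2}+o(1)}$\\
Zero temperature, adaptive proposal & $N_0$ & $\eps^{-k/2}$\\ \hline
\end{tabular}
\end{center}
Thus cooling beats every fixed temperature, and uphill moves save a power of $1/\eps$, although $F$ is convex. This holds on every instance satisfying the assumptions.

The closest earlier work is that of Beskos, Roberts, Thiery and Pillai \cite{BRTP}. They obtained a diffusion limit for the stationary random walk Metropolis chain on smooth densities with two scales, and they identified codimension two as critical for the choice between small and large steps. Our Section 3 uses the same averaging principle, out of equilibrium and at a kink. The view of Metropolis annealing as a stochastic approximation goes back to Gelfand and Mitter \cite{GM}, and a threshold for gains of order $1/n$ is classical in that theory \cite{Fabian}. Spectral gaps for nonsmooth targets such as the Bayesian lasso are studied in \cite{LT}.

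At zero temperature an isotropic search is a $(1+1)$ evolution strategy. It converges geometrically on smooth strongly convex functions \cite{MFSA}, while the standard step size rule can stall on a ridge \cite{Glas}. The general lower bounds we know of for isotropic sampling \cite{Jag} are only of order $pL$. Kalai and Vempala \cite{KV} gave upper bounds for annealing on convex problems, using proposals whose shape is learned. Wegener \cite{Weg}, answering a question of Jerrum and Sinclair, separated annealing from all fixed temperatures on certain spanning tree instances. Lower bounds against adaptive temperatures are known for independent sets \cite{CMRW}. We know of no earlier sharp bound of this kind, or separation, for the lasso.

Section 2 contains two geometric lemmas. Section 3 gives the limit law and the tuning rule that follows from it. Section 4 proves the lower bound for all adaptive rules, and Section 5 completes the table.

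\section{The objective function near the PLSE}

From now on we move the origin to $x^*$ and subtract $F(x^*)$. Thus $x=(u,v)$ and $F(0)=0$. Positive constants $c,C$ may depend on $F$ and $R$ and may change from line to line. We write $\asymp$ for equality up to such constants, and $B(r)$ for the ball of radius $r$ about $0$. For one step from $x$ with proposal $Z$, we put $\Delta=F(x+Z)-F(x)$ and denote the next state by $x^+=(u^+,v^+)$.

On a small ball $B_0$ about $0$ we have $F(x)=g(u)+Q(x)$, where $Q$ is convex and $C^3$, $Q(0)=0$ and $\nabla Q(0)=0$. By \eqref{H}, after shrinking $B_0$, we have there
\begin{gather}
F(x)\asymp|u|+|v|^2,\qquad {\rm sgn}(u_i)\,\partial_iF(x)\asymp1\ \ (u_i\neq0),\qquad \nabla_vF(x)=Hv+O(|u|+|v|^2),\label{loc}\\
F(x+z)-F(x)=g(u+z_u)-g(u)+O\big(|z|(|x|+|z|)\big).\label{incr}
\end{gather}
In particular the minimizer is unique, and $F(x)\ge c|x|^2$ on each bounded set.

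The first lemma estimates acceptance probabilities. Its basic example is $E=\R^{I_0}$, $h(z)=g(u+z)-g(u)$ and $z_0=-u$.

\begin{lemma}\label{sharp}
Let $s\ge2$. Let $Z$ be uniform on the sphere of radius $\rho$ in $\R^p$, and let $Z_E$ be its projection on a $k$-dimensional subspace $E$. Let $h:E\to\R$ be convex and $C_0$-Lipschitz on $B(\rho)$, with $h(0)=0$ and $h(z)-h(z_0)\ge c_0|z-z_0|$ for some $z_0$ and all $z$. For $\theta,\eta\ge0$ put
\[
b=b(\theta)=1\wedge\frac{\theta-h(z_0)}\rho,\qquad b_\eta=1\wedge(b+\eta/\rho).
\]
Then, with constants depending only on $c_0,C_0,p$:
\begin{enumerate}
\item[(a)] $\Pb\big(h(Z_E)\le\theta-c\rho b,\ |Z_E|\le\rho/2\big)\ge cb^k$;
\item[(b)] ${\rm vol}\big(\{h\le\theta+\eta\}\cap B(\rho)\big)\le C\rho^kb_\eta^k$ and $\Pb(h(Z_E)\le\theta+\eta)\le Cb_\eta^k$;
\item[(c)] $\Pb(|h(Z_E)-\theta|\le\eta)\le C(\eta/\rho)\,b_\eta^{k-1}$.
\end{enumerate}
\end{lemma}

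\begin{proof}
On $B(\rho)$ the density of $Z_E$ is a constant times
\begin{equation}\label{dens}
\rho^{-k}(1-|z|^2/\rho^2)^{(s-2)/2}.
\end{equation}
Put $\lambda=1\wedge\rho/(4|z_0|)$. Convexity gives $\theta-h(\lambda z_0)\ge\theta-\lambda h(z_0)\ge c\rho b$. Hence the set in (a) contains a ball of radius $c\rho b$ about $\lambda z_0$. The convex set $\{h\le\theta+\eta\}\cap B(\rho)$ lies in a ball of radius $C\rho b_\eta$, which gives (b). For the same reason, each level set of $h$ below $\theta+\eta$ has area at most $C(\rho b_\eta)^{k-1}$ in $B(\rho)$. Since $|\nabla h|\ge c_0$ almost everywhere, the coarea formula gives (c).
\end{proof}

The coordinate $v$ is not suited to a lower bound, because a large $u$ can push it to zero quickly. The second lemma replaces it by a coordinate $\pi$ whose speed along the gradient is $O(|\pi|)$.

\begin{lemma}\label{flow}
For every small $\delta>0$ there are a ball $B\subset B_0$ about $0$ and a map $\pi:B\to\R^s$ with $\pi(0)=0$, whose differential $\pi'$ is $C$-Lipschitz, such that
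\[
\|\pi'(x)-(0,I)\|\le\delta,\qquad |\pi'(x)\nabla F(x)|\le C|\pi(x)|\quad\text{almost everywhere}.
\]
The constant $C$ does not depend on $\delta$.
\end{lemma}

\begin{proof}
Let $\Phi_\tau$ be the subgradient flow of $F$. It fixes $0$, and it is $1$-Lipschitz because $F$ is convex. In $B_0$, each $u_i$ moves to zero with speed at least $c$, arrives at a time $\tau_i(x)\le C|u_i|$, and stays there. Indeed, by \eqref{H} and \eqref{loc}, the curve so described solves $\dot x\in-\partial F(x)$. Therefore
\begin{equation}\label{floweq}
\Phi_\tau(x)=\Pi_x(\tau)\Big[x-\tau(\nabla g(u),0)-\int_0^\tau\nabla Q(\Phi_\lambda(x))\,d\lambda\Big],
\end{equation}
where $\Pi_x(\tau)$ sets to zero the coordinates $i\in I_0$ with $\tau_i(x)\le\tau$. When one of two trajectories reaches $u_i=0$, the other has $|u_i|$ at most their initial distance. So each $\tau_i$ is $C$-Lipschitz.

Fix $\tau_0\le1$, take $B$ so small that all $\tau_i\le\tau_0/2$ on $B$, and let $\pi(x)$ be the $v$-component of $\Phi_{\tau_0}(x)$. Let $M_x$ solve the linear equation
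\[
M_x(\tau)=\Pi_x(\tau)\Big[I-\int_0^\tau\nabla^2Q(\Phi_\lambda(x))M_x(\lambda)\,d\lambda\Big].
\]
Compare \eqref{floweq} at $x$ and at $x+z$. Outside a set of times $\mathcal T\subset[0,\tau_0/2]$ of measure $O(|z|)$, the two projections agree and the surviving coordinates of $u$ have the same signs. Hence $e(\tau)=\Phi_\tau(x+z)-\Phi_\tau(x)-M_x(\tau)z$ satisfies
\[
|e(\tau)|\le C|z|\one_{\mathcal T}(\tau)+C|z|^2+C\int_0^\tau|e(\lambda)|\,d\lambda .
\]
Gronwall's lemma gives $|e(\tau_0)|\le C|z|^2$. This uniform Taylor estimate shows that $\pi'(x)$ consists of the $v$-rows of $M_x(\tau_0)$, and that $\pi'$ is $C$-Lipschitz on a smaller ball. These rows equal $(0,I)+O(\tau_0)$, so we take $\tau_0=\delta/C$. Finally, $\pi(\Phi_\tau(x))$ is the $v$-component of $\Phi_\tau(0,\pi(x))$. Differentiating at $\tau=0$ gives $\pi'(x)\nabla F(x)=\nabla_vQ(0,\pi(x))$ whenever all $u_i\ne0$.
\end{proof}

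\section{Scaling of the annealing chain as the temperature goes to zero}

In this section the proposal at temperature $T$ is $Z=\ell TG$, where $G$ is standard Gaussian and $\ell>0$ is fixed. Let $P$ be the Metropolis kernel on $\R^{I_0}$ with target $\nu$ and increment $\ell G_u$. With $\Delta_0=g(z+\ell G_u)-g(z)$, put
\[
\alpha_0(z)=\E[1\wedge e^{-\Delta_0}],\qquad \beta_0(z)=\E[e^{-\Delta_0}\one_{\Delta_0>0}],\qquad D=D(\ell)=\ell^2\nu(\alpha_0).
\]
The density of $\Delta_0$ is bounded uniformly in $z$, so $\alpha_0$ and $\beta_0$ are Lipschitz. By reversibility, half of the accepted moves in equilibrium go uphill. Thus $\ell^2\nu(\beta_0)=D/2$.

\begin{lemma}\label{step}
Consider one Metropolis step from $x$ at temperature $T\le1$, and let $\beta=\E[e^{-\Delta/T}\one_{\Delta>0}]$. On bounded sets $\beta\ge c$, uniformly in $T$. Moreover
\begin{align}
\E[x^+-x]&=-\ell^2T\,\E\big[\nabla F(x+Z)e^{-\Delta/T}\one_{\Delta>0}\big],\label{stein}\\
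\E|x^+|^2&\le|x|^2-2\ell^2T\beta F(x)+CT^2(1+|x|^2).\label{norm}
\end{align}
Let $z=u/T$ and $z^+=(1+e)u^+/T$, where $0\le e\le C_0T$. If $|x|$ and $T$ are small enough, then for some $\lambda>0$
\begin{equation}\label{fast}
\E|z^+|^2\le|z|^2-c|z|+C,\qquad \E\exp(\lambda|z^+|)\le(1-c)\exp(\lambda|z|)+C .
\end{equation}
\end{lemma}

\begin{proof}
Convexity gives $\Delta(G)+\Delta(-G)\ge0$, and the level sets of $F$ are null. So almost surely one of these two numbers is positive. On bounded sets $|\Delta|\le CT$ for $|G|\le1$, whence $\beta\ge c$.

Formula \eqref{stein} is Gaussian integration by parts in $\ell T\,\E[G(1\wedge e^{-\Delta/T})]$. On $\{\Delta>0\}$, convexity gives
\[
x\cdot\nabla F(x+Z)\ge F(x+Z)-Z\cdot\nabla F(x+Z)\ge F(x)-C|Z|(1+|x|+|Z|),
\]
and \eqref{norm} follows.

If $x+Z\in B_0$, then \eqref{loc} gives $z\cdot\nabla_uF(x+Z)\ge c|z|-C|G|$. The opposite event has probability $O(e^{-c/T^2})$. Also $e|z|\le C_0|u|$ is small. So \eqref{stein} yields $z\cdot\E[z^+-z]\le-c|z|+C$, while $|z^+-z|\le C(1+|G|)$. This gives the first part of \eqref{fast}, and also $\E|z^+|-|z|\le-c$ for large $|z|$. Expanding the exponential for small $\lambda$ gives the second part.
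\end{proof}

The same argument proves \eqref{fast} for the kernel $P$. Compact sets are small for $P$, so $P^M\varphi\to\nu(\varphi)$ uniformly on compact sets as $M\to\infty$, for every bounded $\varphi$ \cite[Theorem 15.0.1]{MT}.

We now run the chain with $T_n=\gamma/n$, from any point and any initial time. Put $z_n=u_n/T_n$ and $\F_n=\sigma(X_j,\ j\le n)$.

\begin{lemma}\label{aver}
Almost surely $X_n\to0$ and $|z_n|=O(\log n)$. The sequence $(z_n)$ is tight. For every bounded Lipschitz $\varphi$ and every $M$, almost surely
\[
\E[\varphi(z_{n+M})\mid\F_n]-P^M\varphi(z_n)\to0,\qquad \frac1n\sum_{j\le n}\varphi(z_j)\to\nu(\varphi).
\]
\end{lemma}

\begin{proof}
By \eqref{norm}, $\sum T_n^2<\infty$ and supermartingale convergence, $|X_n|$ converges and $\sum T_nF(X_n)<\infty$ almost surely. Since $\sum T_n=\infty$, we get $X_n\to0$.

We may therefore kill the chain when it is outside a small ball after a large time, at an arbitrarily small cost in probability. For the killed chain, \eqref{fast} bounds $\E\exp(\lambda|z_n|)$ uniformly in $n$. This gives tightness and, by Borel--Cantelli, $|z_n|=O(\log n)$. The first part of \eqref{fast} and the strong law for martingale differences bounded in $L^2$ give
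\begin{equation}\label{ces}
\limsup_n\frac1n\sum_{j\le n}|z_j|\le C\quad\text{almost surely}.
\end{equation}

By \eqref{incr}, $\Delta/T_n-\Delta_0\to0$ uniformly for bounded $G$. The change of scale from $T_n$ to $T_{n+1}$ moves $z$ by $|u_{n+1}|/\gamma\to0$. This proves the first limit for $M=1$. The general case follows by induction and conditional dominated convergence, since $P$ preserves bounded Lipschitz functions. The martingale strong law, applied in each residue class modulo $M$, then shows that the averages of $\varphi(z_j)$ and of $P^M\varphi(z_j)$ differ by $o(1)$. Use \eqref{ces} and let $M\to\infty$.
\end{proof}

\begin{theo}\label{clt}
Let $\lambda_1\le\dots\le\lambda_s$ be the eigenvalues of $H$. Run simulated annealing with $T_n=\gamma/n$ and proposal $N(0,\ell^2T_n^2I)$. If $\gamma D\lambda_1>1$, then
\[
\Big(\frac{u_n}{T_n},\frac{v_n}{\sqrt{T_n}}\Big)\Longrightarrow\nu\otimes N\Big(0,\big(H-\tfrac1{\gamma D}I\big)^{-1}\Big).
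\]
If $\gamma D\lambda_1\le1$, then $|v_n|/\sqrt{T_n}\to\infty$ in probability.
\end{theo}

\begin{proof}
By \eqref{stein}, \eqref{loc}, \eqref{incr} and Lemma \ref{aver}, almost surely
\[
v_{n+1}=v_n-T_n\Big(\ell^2\beta_0(z_n)Hv_n+o(|v_n|)+O\big(\tfrac{\log n}n\big)\Big)+T_n\zeta_{n+1}.
\]
Here $\zeta_{n+1}$ is a martingale difference bounded by $C(1+|G_{n+1}|)$. Its conditional covariance is $\ell^2\alpha_0(z_n)I+o(1)$, because $\Delta_0$ does not depend on $G_v$. To remove the random gain, set
\[
B_n=I+\frac\gamma n\sum_{j<n}\Big(\ell^2\beta_0(z_j)-\frac D2\Big)H,\qquad y_n=\frac{B_nv_n}{\sqrt{T_n}} .
\]
The matrices $B_n$ are bounded and predictable. By Lemma \ref{aver}, $B_n\to I$ and
\[
B_{n+1}-B_n=T_n\big(\ell^2\beta_0(z_n)-D/2\big)H+o(1/n).
\]
With $\Gamma=(\gamma DH-I)/2$ we obtain
\begin{equation}\label{sa}
y_{n+1}=y_n-\frac1n(\Gamma y_n+e_n)+\frac{\tilde\zeta_{n+1}}{\sqrt n},\qquad |e_n|\le o(1)(1+|y_n|).
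\end{equation}
The error $e_n$ is adapted. The martingale differences $\tilde\zeta_n$ have bounded conditional fourth moments, and their conditional covariances converge to $\gamma DI$ in Ces\`aro mean.

Fix $K>1$ and let $m=\lfloor n/K\rfloor$. Iterating \eqref{sa} and applying the discrete Gronwall lemma gives
\begin{equation}\label{window}
y_n=K^{-\Gamma}y_m+\sum_{j=m}^{n-1}\Big(\frac jn\Big)^{\Gamma}\frac{\tilde\zeta_{j+1}}{\sqrt j}+o_{\Pb}(1)(1+|y_m|).
\end{equation}
By the martingale central limit theorem, the conditional law of the sum given $\F_m$ converges in probability to $N(0,\Sigma_K)$, where $\Sigma_K=\gamma D\int_{1/K}^1r^{2\Gamma-I}dr$.

Suppose $\gamma D\lambda_1>1$, so that $\Gamma$ is positive definite. Kill the process when, after a large time, the factor $o(1)$ in \eqref{sa} exceeds a small constant. Then $\E|y_{n+1}|^2\le(1-c/n)\E|y_n|^2+C/n$. So $(y_n)$ is tight, and letting $K\to\infty$ in \eqref{window} gives $y_n\Rightarrow N(0,\gamma D(2\Gamma)^{-1})$. This is the stated Gaussian law. For fixed $M$ we have $y_n-y_{n-M}\to0$ in probability. Conditioning $\varphi(z_n)$ on $\F_{n-M}$, using Lemma \ref{aver} and letting $M\to\infty$ gives the joint limit.

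Suppose $\gamma D\lambda_1\le1$. Then $\Sigma_K$ has an eigenvalue at least $\gamma D\log K$. On the event $|y_n|\le A$, relation \eqref{window} forces $y_m=O_{\Pb}(1)$, so its error term is $o_{\Pb}(1)$. Hence $\limsup_n\Pb(|y_n|\le A)\le C(A+1)/\sqrt{\log K}$ for every $K$.
\end{proof}

\subsection{Interpretation of Theorem \ref{clt}}

Above the threshold, the theorem gives
\[
nF(X_n)\Longrightarrow\gamma\Big(\sum_{i=1}^k\mathcal E_i+\frac12\sum_{j=1}^s\frac{\mathcal N_j^2}{1-(\gamma D\lambda_j)^{-1}}\Big),
\]
with independent standard exponential variables $\mathcal E_i$ and standard Gaussian variables $\mathcal N_j$. For fixed $\gamma D$ the limit is proportional to $1/D$. So the proposal should make $D(\ell)$, which is $\ell^2$ times the acceptance rate, as large as possible. This agrees with the stationary criterion of \cite{BRTP}. The constant $\gamma$ is then found by minimizing the mean of the limit. For example, if $H=\lambda I$, the best value is
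\[
\gamma=\frac1{D\lambda}\Big(1+\sqrt{\frac s{s+2k}}\Big).
\]
At this value the limiting variance of $v_n/\sqrt{T_n}$ is more than twice the Gibbs variance. The equilibrium law \eqref{gibbs} is recovered only as $\gamma\to\infty$.

\section{Adaptive choice of the proposal and of the temperature}

In this section $k\ge2$, $s\ge5$ and $2\le a<s-2$. On $\R^s$ let $w(y)=(|y|^2+\eps)^{-a/2}$. Direct differentiation gives
\begin{equation}\label{lap}
{\rm tr}\,\nabla^2w(y)\le-a(s-2-a)(|y|^2+\eps)^{-a/2-1}.
\end{equation}
Take $\pi$ from Lemma \ref{flow} and $r_1$ with $B(5r_1)\subset B$. Let $\chi:\R^p\to[0,1]$ be smooth, supported in $B(r_1)$ and equal to $1$ near $0$. Our potential is
\[
W(x)=\chi(x)^s\,w(\pi(x)).
\]
Selection increases $W$, while by \eqref{lap} the noise of the accepted moves decreases it. The next lemma shows that the net gain per step is bounded, however the step is tuned.

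\begin{lemma}\label{drift}
If $\delta$ and then $r_1$ are small enough, there is $C'$ such that the following holds for all $x\in\R^p$, $\rho>0$ and $\eps\le r_1^2$.
\begin{enumerate}
\item[(1)] If $a=2$, then $\E W(x^+)-W(x)\le C'$ for every threshold $\theta\in[0,\infty]$.
\item[(2)] For a Metropolis step at temperature $T\in(0,\infty]$, $\E W(x^+)-W(x)\le C'(T\wedge1)^{1-a/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Constants $C'$ may depend on $\delta$ and $\chi$, while $c,C$ do not.

\emph{Step 1: localization.} If two points of $\{|\pi|\le\lambda\}\cap B(r_1)$ have $u$-components within $\lambda$, then they are within $C\lambda$ of each other. So for $\lambda\le1$ this set is covered by $C\lambda^{-k}$ balls of radius $C\lambda$. If $\rho\ge r_1$, it contains $x+Z$ with probability at most $C'\lambda^{p-1-k}=C'\lambda^{s-1}$, and hence $\E W(x+Z)\le C'$. If $\rho<r_1$ and $|x|>2r_1$, then $W(x+Z)=0$. We may thus assume $\rho<r_1$ and $|x|\le2r_1$.

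Put $y=\pi(x)$, $r=(|y|^2+\eps)^{1/2}$ and $\hat T=T\wedge1$. We shall prove, for every fixed $\theta$, that
\begin{equation}\label{goal}
\E W(x^+)-W(x)\le C'(r+\rho)^{2-a}.
\end{equation}
This gives (1). It also gives (2), except when $(r+\rho)^2\le c_1\hat T$ for a small constant $c_1$. We call this remaining situation the \emph{hot case}.

\emph{Step 2: splitting the proposal.} Let $E=\ker\pi'(x)$ and write $Z=Z_E+Z_\perp$. Given $Z_E$, the vector $Z_\perp$ is uniform on the sphere of radius $\bar\rho=(\rho^2-|Z_E|^2)^{1/2}$ in $E^\perp$.

The space $E$ is a graph of slope $O(\delta)$ over $\R^{I_0}$. Let $z_0\in E$ have $u$-component $-u$, and put $h(z)=F(x+z)-F(x)$ on $E$. By \eqref{incr}, $h(z)-h(z_0)\ge c|z-z_0|$ near $z_0$, and hence everywhere by convexity. So Lemma \ref{sharp} applies to $h$.

By Lemma \ref{flow}, $|\pi'(x)\nabla F(x+z)|\le C(r+\rho)$ for almost all $|z|\le\rho$. Thus $F$ is $C(r+\rho)$-Lipschitz along $E^\perp$ in this ball, and
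\begin{equation}\label{eta}
|\Delta-h(Z_E)|\le\eta:=C\rho(r+\rho).
\end{equation}
In the hot case $\eta\le T$. The acceptance probability $\alpha(Z)=1\wedge e^{-\Delta/T}$ then satisfies
\begin{equation}\label{hot}
e^{-\eta/T}\le\alpha/\tilde\alpha\le e^{\eta/T},\quad\text{where }\tilde\alpha=\Pb(h(Z_E)\le\theta\mid Z_E).
\end{equation}
By Lemma \ref{sharp}, $\E\alpha\asymp\E\tilde\alpha\asymp A:=\E\,b(\theta)^k$.

Write $r_+=(|\pi(x+Z)|^2+\eps)^{1/2}$ and $w_+=r_+^{-a}$. Along $E^\perp$ the map $\pi$ changes distances by a factor $1+O(\delta)$. Therefore $\Pb(r_+\le\lambda\mid Z_E)\le C(\lambda/\bar\rho)^{s-1}$. Since $a+1<s-1$, we get
\begin{equation}\label{mom}
\E[r_+^{-j}\mid Z_E]\le C\bar\rho^{-j},\qquad j=a,\ a+1 .
\end{equation}

\emph{Step 3: long steps.} Suppose $\rho>\Lambda r$, where $\Lambda\ge1$ will be a large constant. Then $\eta\le C\rho^2$. Since $a\le s-2$, the product of $\bar\rho^{-a}$ and the density \eqref{dens} is at most $\rho^{-a-k}$. By \eqref{mom} and Lemma \ref{sharp}(b), for any $\eta'\ge0$,
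\begin{equation}\label{long}
\E\big[w_+\one_{h(Z_E)\le\theta+\eta'}\big]\le C\rho^{-a}b_{\eta'}^k .
\end{equation}
With $\chi=\chi(x)$ we have $\chi(x+Z)^s\le2^s\chi^s+C'\rho^s$. Hence
\[
\E W(x^+)-W(x)\le\chi^s\Big(C\rho^{-a}(b+\rho)^k-r^{-a}\Pb(h(Z_E)\le\theta-\eta)\Big)+C'.
\]
If $b$ exceeds a large multiple of $\rho$, the probability is at least $cb^k$ by Lemma \ref{sharp}(a), and the bracket is negative for large $\Lambda$. Otherwise the bracket is at most $C\rho^{k-a}\le C\rho^{2-a}$. This proves \eqref{goal}. In the hot case, \eqref{hot} and \eqref{long} with $\eta'=0$ replace the bracket by $A(C\rho^{-a}-cr^{-a})$, which is negative for large $\Lambda$. We now fix $\Lambda$.

\emph{Step 4: the noise in short steps.} Suppose from now on that $\rho\le\Lambda r$. If $\bar\rho\le r/4$, then $r_+\ge r-\bar\rho-C\delta\rho\ge r/2$. Otherwise we use \eqref{mom}. In both cases $\E[r_+^{-j}\mid Z_E]\le Cr^{-j}$ for $j=a,a+1$. We also have
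\begin{equation}\label{wlip}
|w(y_1)-w(y_2)|\le C|y_1-y_2|\sum_{i=1,2}(|y_i|^2+\eps)^{-(a+1)/2}.
\end{equation}
So $\omega=w_+-w(y)$ satisfies
\begin{equation}\label{abs}
\E[\,|\omega|\mid Z_E]\le C\rho r^{-a-1}.
\end{equation}
We claim that, for small $\kappa>0$,
\begin{equation}\label{mean}
\E[\omega\mid Z_E]\le r^{-a-2}\big(-c\bar\rho^2+C(\kappa+\delta/\kappa+r_1)\rho^2\big).
\end{equation}
If $\rho\le\kappa r$, this follows from \eqref{lap} and Taylor's formula with third order remainder. Indeed $\pi(x+Z)=y+\pi'(x)Z_\perp+O(\rho^2)$, and $\pi'(x)Z_\perp$ is conditionally centered with covariance $(\bar\rho^2/s)(I+O(\delta))$.

If $\rho>\kappa r$, write $\pi(x+Z)=y+UZ_\perp+O(\delta\rho)$, where $U:E^\perp\to\R^s$ is an isometry. By \eqref{lap}, the spherical mean of $w(y+UZ_\perp)$ is at most $w(y)-c\bar\rho^2r^{-a-2}$. The moment bounds above also hold with $y+UZ_\perp$ in place of $\pi(x+Z)$. So by \eqref{wlip} this replacement changes the mean by at most $C\delta\rho r^{-a-1}\le C(\delta/\kappa)\rho^2r^{-a-2}$. This proves \eqref{mean}.

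Choose $\kappa$, then $\delta$, then $r_1$ small. Parts (a) and (b) of Lemma \ref{sharp} turn \eqref{mean} into
\begin{equation}\label{loss}
\E\big[\omega\one_{h(Z_E)\le\theta}\big]\le-c\rho^2r^{-a-2}b^k .
\end{equation}

\emph{Step 5: the gain in short steps.} By \eqref{eta}, the events $\{\Delta\le\theta\}$ and $\{h(Z_E)\le\theta\}$ differ only where $|h(Z_E)-\theta|\le\eta$. Here $\eta/\rho\le Cr$. Thus \eqref{abs}, \eqref{loss} and Lemma \ref{sharp} give
\begin{gather*}
\E[\omega\one_{\Delta\le\theta}]\le r^{-a}\big(-c\rho^2r^{-2}b^k+C\rho(b+r)^{k-1}\big),\\
\E\big[(\chi(x+Z)^s-\chi^s)w_+\one_{\Delta\le\theta}\big]\le C'(\chi^{s-1}\rho+\rho^s)\,r^{-a}(b+r)^k .
\end{gather*}
Multiply the first line by $\chi^s$ and add the second. Put $Y=\chi^{s/2}\rho b^{k/2}$. Since $k\ge2$, we have $b^{k-1}\le b^{k/2}$ and $\rho r^{k-1}\le Cr^2$. We obtain
\[
\E W(x^+)-W(x)\le r^{-a}\big(-cY^2/r^2+C'Y+C'r^2\big)\le C'r^{2-a},
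\]
which is \eqref{goal}.

\emph{Step 6: short steps in the hot case.} By \eqref{hot}, \eqref{abs} and \eqref{loss}, if $c_1$ is small,
\[
\E[\omega\alpha]\le A\rho^2r^{-a}(-c/r^2+C/T)\le-cA\rho^2r^{-a-2}.
\]
Also $|\alpha(Z)-\alpha(-Z)|\le C(1\wedge\rho/T)(\alpha(Z)+\alpha(-Z))$, so $|\E[Z\alpha]|\le CA\rho^2/\max(\rho,T)$. Now expand
\[
\chi(x+Z)^s-\chi^s=s\chi^{s-1}\nabla\chi\cdot Z+O\big(\rho^2(\chi+r)^{s-2}\big),
\]
and write $w_+=r^{-a}+\omega$ in the linear term. This yields
\[
\E W(x^+)-W(x)\le A\rho^2r^{-a}\Big(-\frac{c\chi^s}{r^2}+\frac{C'\chi^{s-1}}{\max(\rho,T)}+\frac{C'\chi^{s-1}}r+C'(\chi+r)^{s-2}\Big).
\]
Half of the negative term absorbs the last two terms unless $\chi\le C'r$. In that case they contribute at most $C'r^{s-a}\le C'$. The other half absorbs the second term unless $\chi\le C'r^2/\max(\rho,T)$. In that case it contributes at most
\[
C'r^{-a}\rho\chi^{s-1}\le C'r^{2-a}(r^2/\hat T)^{s-2}\le C'\hat T^{1-a/2}.\qedhere
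\]
\end{proof}

\begin{theo}\label{lower}
Let $k\ge2$ and $s\ge5$. For every starting point other than the PLSE there is a constant $C$ such that every isotropic search satisfies
\[
\Pb(\tau_\eps\le n)\le Cn\eps\qquad\text{for all }n\ge1\text{ and }\eps>0 .
\]
\end{theo}

\begin{proof}
It suffices to treat small $\eps$. Take $a=2$ and $r_1<|X_0|$, so that $W(X_0)=0$. Lemma \ref{drift}(1) gives $\E W(X_{n\wedge\tau_\eps})\le Cn$. If $F(x)\le\eps$, then $|x|\le C\sqrt\eps$, and so $W(x)\ge c/\eps$. Markov's inequality ends the proof.
\end{proof}

\section{Fixed temperature and comparison with simulated annealing}

\subsection{The Metropolis--Hastings algorithm}

Lemma \ref{drift}(2) shows that a hot chain rarely hits the target. We must also show that a cold chain moves slowly along the support. The difficulty is that an adaptive proposal might keep $|u|$ far above $T$ and use the extra room for long steps. The next lemma excludes this. We fix $q=15$.

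\begin{lemma}\label{pump}
Let $s\ge2$. There is a function $V(u)\asymp|u|^q$ with the following property. Consider a Metropolis step of radius $\rho$ at a temperature $T\in[0,\bar T]$. Suppose that $x+B(\rho)\subset B_0$ and $\rho(|x|+\rho)\le3\bar T$. Then, with $\mu=\rho\wedge|u|$ and $b=\mu/\rho$,
\[
\E V(u^+)-V(u)\le C\bar T^q-c\mu^qb^k .
\]
\end{lemma}

\begin{proof}
For $0<\delta\le1$ define
\[
g_\delta(u)=\sum_i\Big(g_i(u_i)^2+\delta^2\sum_jg_j(u_j)^2\Big)^{1/2}.
\]
The following properties hold uniformly in $\delta$, by direct calculation. We have $g\le g_\delta\le g+C\delta|u|$. Away from $0$ the gradient of $g_\delta$ is locally Lipschitz with constant $C/(\delta|u|)$. The derivative $\partial_ig_\delta$ has the sign of $u_i$ and modulus at most $C(1\wedge|u_i|/(\delta|u|))$. Its modulus is at least $c$ when $i$ maximizes $g_i(u_i)$.

We choose $\kappa$ small and then $M$ large, and put
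\[
\delta_j=\kappa^{2j},\qquad V=\sum_{j=1}^Mg_{\delta_j}^q,\qquad d_j=\E g_{\delta_j}(u^+)^q-g_{\delta_j}(u)^q .
\]
By \eqref{incr}, acceptance implies $g(u+Z_u)\le g(u)+\theta'$, where $\theta'=\theta+C\bar T$. All moments of $\theta'/\bar T$ are bounded. This proves the lemma when $|u|\le\bar T/(\kappa^2\delta_M)$, so we assume the opposite inequality.

\emph{Scales above the step.} Suppose $\rho\le\kappa\delta_j|u|$. Let $e$ be the unit vector along $(\nabla g_{\delta_j}(u),0)$. Then $e\cdot\nabla F\ge c$ almost everywhere on $x+B(\rho)$. Indeed, by \eqref{loc}, the coordinates with $|u_i|>\rho$ contribute nonnegative terms, one of which is at least $c$, and the others contribute $O(\kappa)$.

Pair each $Z$ such that $e\cdot Z>0$ with its reflection in $e^\perp$. The reflection has the smaller value of $\Delta$. When $Z$ lies within a small fixed angle of $e$, we have $\Delta\ge c\rho$ at $Z$ and $\Delta\le0$ at its reflection. Hence $\E[e\cdot(x^+-x)]\le-c\rho(1\wedge\rho/\bar T)$. The Taylor remainder of $g_{\delta_j}^q$ is at most $C|u|^{q-2}\rho^2/\delta_j\le C\kappa|u|^{q-1}\rho(1\wedge\rho/\bar T)$. Therefore
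\begin{equation}\label{above}
d_j\le-c|u|^{q-1}\rho(1\wedge\rho/\bar T).
\end{equation}
If this case holds for every $j$, the lemma follows. Otherwise $\rho>\kappa\delta_M|u|$, and so $\mu\ge\bar T/\kappa$. Put $J=|u|^{q-1}\mu b^k$. Whenever \eqref{above} applies, it now reads $d_j\le-cJ$.

\emph{The other scales.} Given $\theta$, Lemma \ref{sharp}(b) bounds the acceptance probability by $Cb^k(1+\theta'/|u|)^k$. On acceptance, $|u^+|\le C(|u|+\theta')$ and $|u^+-u|\le C\mu(1+\theta'/|u|)$. It follows that $d_j\le CJ$ for every $j$, and that
\[
\E\big(g(u^+)^q-g(u)^q\big)_+\le C\bar T|u|^{q-1}b^k\le C\kappa J .
\]
By Lemma \ref{sharp}(a) with $\theta=0$, the proposal lowers $g$ by at least $c\mu$ with probability at least $cb^k$. Such a proposal is accepted, because $\mu\ge\bar T/\kappa$. So $\E g(u^+)^q-g(u)^q\le-cJ$. If $\rho\ge\delta_j|u|/\kappa$, then $\delta_j|u|\le\kappa\mu$, and
\[
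d_j\le-cJ+C\delta_j|u|^qb^k\le-cJ/2 .
\]
At most one $j$ satisfies $\kappa\delta_j<\rho/|u|<\delta_j/\kappa$. The constants in these bounds on $d_j$ do not depend on $M$. Hence $\sum_jd_j\le(C-c(M-1))J\le-J\le-\mu^qb^k$ for large $M$.
\end{proof}

\begin{prop}\label{mhlower}
Let $k\ge3$, $s\ge5$ and $2<a<s-2$. Start from $(0,v_0)$ with $|v_0|=\eps^{0.47}$. For small $\eps$, at every constant temperature and for every adaptive choice of the radii,
\[
\Pb\big(\tau_\eps\le c_0\eps^{-1}L^{1-2/a}\big)<1/2,
\]
where $c_0>0$ depends only on $F$ and $a$.
\end{prop}

\begin{proof}
Let $\bar T=\eps L^{2/a}$ and $n=\lfloor c_0L/\bar T\rfloor$. If $T\ge\bar T$, then Lemma \ref{drift}(2) and optional stopping give
\[
\Pb(\tau_\eps\le n)\le C\eps^{a/2}\big(|v_0|^{-a}+n\bar T^{1-a/2}\big)\le o(1)+Cc_0 .
\]
Now let $T\le\bar T$. Let $\sigma$ be the exit time from the region
\[
|u|\le\eps^{0.92},\qquad\eps^{0.48}\le|v|\le\eps^{0.46}.
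\]
Then $\sigma\le\tau_\eps$, and $F\le C\eps^{0.92}$ in the region. With probability $1-o(1)$, the first $n$ thresholds are all below $\eps^{0.92}$. An accepted step from the region then ends in $\{|u|\le C\eps^{0.92}\}$. If $\rho>\eps^{0.54}$, by \eqref{dens} this has probability at most $C\eps^{0.38k}=o(1/n)$, since $k\ge3$. We may therefore modify the chain so that it rejects all such steps, and set $\mu=b=0$ for them.

Lemma \ref{pump} applies to the other steps before $\sigma$. Put $\Xi=1+(\mu/\bar T)^qb^k$. Summing over time gives
\begin{equation}\label{budget}
\E|u_{n\wedge\sigma}|^q\le Cn\bar T^q,\qquad \E\sum_{j<n\wedge\sigma}\Xi_j\le Cn .
\end{equation}
By the first bound, the constraint on $u$ fails at time $n\wedge\sigma$ with probability $O(L^{15}\eps^{0.2})$.

In the region, \eqref{incr} gives $|\Delta-h(Z_u)|\le C\rho|v|\le C\eps$, where $h(z)=g(u+z)-g(u)$. By symmetry, $\E[Z_v\one_{h(Z_u)\le\theta}]=0$. Parts (c) and (b) of Lemma \ref{sharp}, averaged over $\theta$, therefore give
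\begin{align*}
|\E[v^+-v]|&\le C|v|\rho\Big(1\wedge\frac{|u|+\bar T}\rho\Big)^{k-1}\le C|v|(\bar T+\mu b^{k-2})\le C|v|\bar T\,\Xi,\\
\E|v^+-v|^2&\le C\rho^2\Big(1\wedge\frac{|u|+\bar T}\rho\Big)^k\le C(\bar T^2+\mu^2b^{k-2})\le C\bar T^2\,\Xi .
\end{align*}
The last inequalities use $b^{k-2}\le b^{k/3}$ and $q\ge6$. Since $\rho=o(|v|)$ and $|v|^2\ge\bar T$, the increment of $\log|v|$ has conditional mean and second moment $O(\bar T\,\Xi)$. By \eqref{budget},
\[
\E\Big|\log\frac{|v_{n\wedge\sigma}|}{|v_0|}\Big|\le C\big(n\bar T+\sqrt{n\bar T}\big)\le Cc_0L+o(L).
\]
Leaving the region through $v$ requires a change of $0.01L$ in $\log|v|$. So $\Pb(\sigma\le n)\le Cc_0+o(1)$, and we take $c_0$ small.
\end{proof}

\begin{prop}\label{mhupper}
Let $k,s\ge1$ and $a>\max(s-2,0)$. Then $N_{\rm MH}\le C\eps^{-1}L^{1-2/a}$. The bound is attained with $T=\eps L^{2/a}$ and the proposal $N(0,T^2I)$.
\end{prop}

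\begin{proof}
Put $K=L^{2/a}$, $z=u/T$ and $y=v/\sqrt T$. We work over a horizon of order $L/T$.

By \eqref{norm} and the maximal inequality, the chain stays in a fixed ball with probability at least $0.99$. In that ball $\E|x^+|^2\le(1-cT)|x|^2+CT^2$. So after $CL/T$ steps, $|X|^2\le CT$ with probability at least $0.98$. From then on, again by \eqref{norm}, $|X|\le L\sqrt T$ throughout the horizon with probability $1-o(1)$. After $\lceil1/T\rceil$ further steps, \eqref{fast} shows that $|z|\le CL$ throughout the rest of the horizon with probability $1-o(1)$. Call the bounds $|X|\le L\sqrt T$ and $|z|\le CL$ the \emph{good bounds}. At the end of these further steps we also have $|y|\le C$, outside an additional event of probability $0.01$.

Under the good bounds, \eqref{stein}, \eqref{loc} and \eqref{incr} give
\begin{align*}
\E[y^+-y]&=-T\beta Hy+O(T^{3/2}L^2),\\
\E[(y^+-y)(y^+-y)^\top]&=T\alpha_0(z)I+O(T^{3/2}L),
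\end{align*}
where $\beta\ge c$ and $\alpha_0\ge c$. Let $r_0=c_2/\sqrt K$, with $c_2$ small. Put $U(y)=|y|^2-A|y|^{-a}$ for $|y|\ge r_0/2$. Extend $U$ smoothly to the inner ball, with $U\ge-CK^{a/2}=-CL$ and with three derivatives bounded there by a power of $L$. The Laplacian of $|y|^{-a}$ is $a(a+2-s)|y|^{-a-2}$, which is positive. So for $|y|\ge r_0$ and a large constant $A$,
\[
\E U(y^+)-U(y)\le T\big(-c|y|^2+C-cA|y|^{-a-2}\big)+O(T^{3/2}L^C)\le-T .
\]
The expected time until $|y|\le r_0$ or a good bound fails is therefore at most $CL/T$. With total probability at least $0.9$, within $CL/T$ steps we reach a state where $|v|\le c_2\sqrt\eps$ and $|z|\le CL$.

During the next $T^{-1/4}$ steps, with probability $1-o(1)$, the chain moves by $o(\sqrt\eps)$ and $|z|$ remains $O(L)$. Split these steps into blocks of length $\lceil L^2\rceil+1$. In each block, by \eqref{fast}, $z$ lies in a fixed ball before the last step with probability at least $1/2$. The last step then brings it to $|z|\le c_2/K$ with probability at least $cK^{-k}$. The number of blocks exceeds every power of $L$, so some block succeeds with probability $1-o(1)$. At that time $F\le C(|u|+|v|^2)\le\eps$.
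\end{proof}

\subsection{Zero temperature}

\begin{prop}\label{greedy}
If $k\ge1$ and $s\ge2$, then $N_0\asymp\eps^{-k/2}$.
\end{prop}

\begin{proof}
For the upper bound, use the proposal $N(0,F(x)I)$ at $x$. The search stays in a bounded set, where $|x|\le C\sqrt{F(x)}$. By \eqref{loc}, the set $\{F\le F(x)/2\}$ has volume at least $cF(x)^{k+s/2}$. So one step halves $F$ with probability at least $cF(x)^{k/2}$. Summing over dyadic levels gives $\E\tau_\eps\le C\eps^{-k/2}$.

For the lower bound, start at $(0,v_0)$ with $|v_0|=\Lambda\sqrt\eps$. Take the constant $\Lambda$ so large that this point is at distance at least $\sqrt\eps$ from $\{F\le\eps\}$. At all times $F(X_n)\le C\eps$ and $|X_n|\le C\sqrt\eps$, so only steps with $\rho\le C\sqrt\eps$ can be accepted. For these steps $\Delta=h(Z_u)+O(\rho\sqrt\eps)$, where $h(z)=g(u+z)-g(u)$. With $b=b(0)$, Lemma \ref{sharp}(b) gives
\[
\E|x^+-x|\le C\rho(b+\sqrt\eps)^k .
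\]
Fix a large $K$. If $b\le K\sqrt\eps$, this is at most $CK^k\eps^{(k+1)/2}$. If $b>K\sqrt\eps$, Lemma \ref{sharp}(a) gives
\[
\E[F(x)-F(x^+)]\ge c\rho b^{k+1}\ge cK\sqrt\eps\ \E|x^+-x| .
\]
The total decrease of $F$ is at most $C\eps$. So the expected path length up to time $n$ is at most $C\sqrt\eps\,(1/K+nK^k\eps^{k/2})$. It follows that $\Pb(\tau_\eps\le n)\le C/K+CnK^k\eps^{k/2}$. This is less than $1/2$ if $K$ is large and $n\le c\eps^{-k/2}$.
\end{proof}

\subsection{Comparison of the algorithms}

\begin{theo}\label{main}
Assume \eqref{H}, $k\ge3$ and $s\ge5$. As $\eps\to0$,
\[
N_{\rm all}\asymp N_{\rm SA}\asymp\frac1\eps,\qquad N_{\rm MH}=\frac1\eps\Big(\log\frac1\eps\Big)^{\frac{s-4}{s-2}+o(1)},\qquad N_0\asymp\eps^{-k/2}.
\]
The first statement also holds for $k=2$.
\end{theo}

\begin{proof}
The statement on $N_0$ is Proposition \ref{greedy}. The statement on $N_{\rm MH}$ follows from Propositions \ref{mhlower} and \ref{mhupper} by letting $a\to s-2$. Theorem \ref{lower} gives $N_{\rm SA}\ge N_{\rm all}\ge c/\eps$. It remains to bound $N_{\rm SA}$ uniformly in the starting point.

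Take $\ell=1$ and $T_n=\gamma/n$, where $\gamma$ is an integer, and start the clock at $n=\gamma^2+1$. Then $\sum T_n^2\le1$. By \eqref{norm} and the maximal inequality, with probability at least $0.9$ the chain never leaves a ball whose radius does not depend on $\gamma$. Kill it when it leaves this ball. For the killed chain, $m_n=\E|X_n|^2$ satisfies
\[
m_{n+1}\le m_n-cT_n\E F(X_n)+CT_n^2\le(1-c'T_n)m_n+CT_n^2,
\]
where $c,c',C$ do not depend on $\gamma$. Fix $\gamma\ge2/c'$. Then $m_n\le C/n$ by induction. Summing the first inequality from $n$ to $2n$ gives $\sum_{j=n}^{2n}\E F(X_j)\le C$. Hence $\min_{j\le2n}F(X_j)\le C/n$ with probability at least $0.8$, and $N_{\rm SA}\le C/\eps$.
\end{proof}

Conditions on $k$ and $s$ are necessary in Theorem \ref{lower}. It fails for $k=1$ by Proposition \ref{greedy}, and for $s\le3$ by Proposition \ref{mhupper} with $a<2$. Rotation invariance is also necessary. A Gaussian proposal with standard deviation $F(x)$ on $I_0$ and $\sqrt{F(x)}$ on $S$ halves $F$ with probability bounded below, and so needs only $O(L)$ steps.

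\section{Conclusion}

The two scales $T$ and $\sqrt T$ of the Gibbs measure govern the speed of isotropic searches for the PLSE. For $k\ge3$ and $s\ge5$, temperature and step size proportional to $1/n$ are optimal up to a constant among all adaptive rules. Within this family of schedules, Theorem \ref{clt} gives the exact fluctuations and a rule for the constants. A fixed temperature loses an explicit power of $\log(1/\eps)$, and refusing uphill moves loses a power of $1/\eps$. These effects need both zero and nonzero coordinates, so they cannot be seen in dimension one. We have not determined $N_{\rm all}$ for $s\le4$ or $k=1$, nor treated the boundary case where $|\xi_i|=1$ for some $i\in I_0$.

\begin{thebibliography}{99}

\bibitem{BRTP} A. Beskos, G. Roberts, A. Thiery, N. Pillai, Asymptotic analysis of the random walk Metropolis algorithm on ridged densities, \emph{Ann. Appl. Probab.} 28 (2018). arXiv:1510.02577.

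\bibitem{CMRW} Z. Chen, D. Mikulincer, D. Reichman, A. S. Wein, Time lower bounds for the Metropolis process and simulated annealing, arXiv:2312.13554.

\bibitem{DOR} A. Dermoune, D. Ounaissi, N. Rahmania, Oscillation of adaptative Metropolis-Hasting and simulated annealing algorithms around penalized least squares estimator, arXiv:1403.4827.

\bibitem{Fabian} V. Fabian, On asymptotic normality in stochastic approximation, \emph{Ann. Math. Statist.} 39 (1968).

\bibitem{GM} S. B. Gelfand, S. K. Mitter, Metropolis-type annealing algorithms for global optimization in $\R^d$, \emph{SIAM J. Control Optim.} 31 (1993).

\bibitem{Glas} T. Glasmachers, Global convergence of the (1+1) evolution strategy, arXiv:1706.02887.

\bibitem{Jag} J. J\"agersk\"upper, Lower bounds for randomized direct search with isotropic sampling, \emph{Oper. Res. Lett.} 36 (2008).

\bibitem{KV} A. T. Kalai, S. Vempala, Simulated annealing for convex optimization, \emph{Math. Oper. Res.} 31 (2006).

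\bibitem{LT} S. Liu, X. T. Tong, Spectral gap of Metropolis algorithms for non-smooth distributions under isoperimetry, arXiv:2601.21763.

\bibitem{MT} S. Meyn, R. L. Tweedie, \emph{Markov Chains and Stochastic Stability}, 2nd ed., Cambridge University Press, 2009.

\bibitem{MFSA} D. Morinaga, K. Fukuchi, J. Sakuma, Y. Akimoto, Convergence rate of the (1+1)-evolution strategy on locally strongly convex functions with Lipschitz continuous gradient, arXiv:2209.12467.

\bibitem{Weg} I. Wegener, Simulated annealing beats Metropolis in combinatorial optimization, \emph{ICALP 2005}, Lecture Notes in Computer Science 3580.

\end{thebibliography}
\end{document}
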